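# Finding Relevant Directions in PAC Model with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relevant variables are often hidden by a change of basis, so that a concept on $\mathbb R^n$ is an arbitrary function of $r$ unknown linear forms. We determine how many membership queries are needed to find $r$ directions that predict such a concept under an unknown distribution. The only regularity parameter is a scale $\gamma$ at which we measure how often a random perturbation changes a label. For large $n$ and small $\gamma$, our first algorithm reaches excess error $\varepsilon$ in polynomial time with $O(nr^2\log^3(1/\gamma)/\varepsilon^2)$ queries. We prove a lower bound that matches this in all four parameters, including the cube of the logarithm. Our second algorithm tests, again under an unknown distribution, whether a concept has $r$ relevant directions. It uses $\mathrm{poly}(r,1/\varepsilon,\log(1/\gamma))$ examples and queries, independently of $n$.

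## 1 Introduction : Terminology and Strategy

Guijarro, Tarui and Tsukiji [14] used membership queries to separate the selection of variables from learning. For any Boolean function of $r$ out of $n$ variables and any distribution, they find variables that predict the target with a number of queries almost linear in $r$. Learning the function itself may take $2^r$ queries. This paper obtains the same separation when the relevant variables are unknown linear combinations of the given ones.

**Definition 1.** *A direction $u$ is* irrelevant *to $f:\mathbb R^n\to\{0,1\}$ if $f(x+tu)=f(x)$ for all $x\in\mathbb R^n$ and $t\in\mathbb R$. The orthogonal complement of the irrelevant directions is $\mathrm{rel}(f)$. The class $\mathrm{Lin}(r,n)$ consists of the Borel functions with $\dim\mathrm{rel}(f)\le r$.*

These are the functions $g(Wx)$, where $W$ is an $r\times n$ matrix with orthonormal rows and the *link* $g$ is arbitrary. They are known as multi-index models or linear juntas.

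The learner draws examples $(A,f(A))$ from an unknown distribution $\mathcal D$, and may ask for $f(x)$ at any $x\in\mathbb R^n$. We fix the unit of length by $\mathrm E|A|^2\le1$ and assume nothing else about $\mathcal D$. The *error* of $h$ is $\mathrm{Prob}_A\{h(A)\ne f(A)\}$. Throughout, $1\le r<n$ and $0<\gamma,\varepsilon\le1/2$, all functions are Borel, and time counts operations on real numbers.

The next definition adapts two notions of [14].

**Definition 2.** *A subspace $V$ is an* $\alpha$-dominator *if some $h$ with $\mathrm{rel}(h)\subseteq V$ has error at most $1-\alpha$. The* virtual target *on $V$ with base point $B$ is $f_{V,B}(x)=f(P_Vx+B)$, where $P_V$ is the orthogonal projection on $V$.*

A dominator alone may be of little use: for a discrete $\mathcal D$, almost every line is one. An accurate virtual target is stronger, because one query evaluates it. Our upper bound produces a virtual target, while our lower bound holds even for dominators.

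The letters $z$ and $\zeta$ denote standard Gaussian vectors in $\mathbb R^n$ and $\mathbb R^r$.

**Definition 3.** *The* margin error *at scale $\gamma$ is $\mu_\gamma=\mathrm{Prob}_{A,z}\{f(A+\gamma z)\ne f(A)\}$.*

If $f\in\mathrm{Lin}(r,n)$ is constant within distance $\gamma\sqrt{r/\varepsilon}$ of every example, then $\mu_\gamma\le\varepsilon$. If $\mathcal D$ has a density, then $\mu_\gamma\to0$ as $\gamma\to0$ for every $f$. We regard $\log(1/\gamma)$ as the number of significant bits of the problem. Our results are the following.

- A virtual target of dimension $r$ and error $\mu_\gamma+\varepsilon$ can be found in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\gamma)$ (Theorem 1).
- When $r\ge4$, $n\ge r^2\varepsilon^{-2}\log(1/\gamma)$ and $\gamma\le(\varepsilon/n)^c$, this task takes
$$\Theta\!\left(\frac{n\,r^2\log^3(1/\gamma)}{\varepsilon^2}\right)$$
membership queries. The lower bound allows $\gamma^{-\Omega(1)}$ free random examples (Theorem 2).
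- Membership in $\mathrm{Lin}(r,n)$ can be tested with a number of examples and queries that does not depend on $n$ (Theorem 3).

Here and below, $c$ is a sufficiently large absolute constant.

Earlier query algorithms restrict either the link or the distribution. Kwek and Pitt [17] treat intersections of halfspaces. Fornasier, Schnass and Vybíral [10] treat smooth real-valued links with nondegenerate gradients. De, Mossel and Neeman [5, 6] and Diakonikolas et al. [7] treat general links under the Gaussian distribution, and [6, 7] also allow adversarial labels, which we do not. The costs in [5, 6, 7] grow at least polynomially with the surface area or the gradient norm of the link, which plays the role of $1/\gamma$.

The strategy of [14] is to find a *witness*, a pair of instances with different labels, and to run binary search on it. This does not carry over. A general link has no normal vector at the boundary point that the search reaches. Moreover, a direction may be needed to accuracy $\gamma$, and averaging gradient estimates to that accuracy costs $\mathrm{poly}(1/\gamma)$ queries.

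Our strategy is to surround each example with a Gaussian cloud of queries, and to change the shape of the cloud while keeping witnesses rare. We always measure relative to the current cloud, so that coarse measurements accumulate into high precision.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We often use the standard bound
$$d_{\mathrm{TV}}(z,\,z+u)\le|u|/2 \tag{1}$$
on total variation distance, together with the following Taylor estimates.

**Lemma 1.** *Let $\psi:\mathbb R^r\to[0,1]$ and $H=\mathrm E[\psi(\zeta)(\zeta\zeta^\top-I)]$. Then $\|H\|\le1$. For symmetric $\Delta$ with $I+\Delta\succ0$ and for $u\in\mathbb R^r$,*
$$\mathrm E\,\psi((I+\Delta)^{1/2}\zeta)\le\mathrm E\,\psi(\zeta)+\tfrac12\langle H,\Delta\rangle+5\|\Delta\|^2, \tag{2}$$
$$\big|\mathrm E[(\psi(\zeta+u)-\psi(\zeta))\zeta]-Hu\big|\le2|u|^2. \tag{3}$$

*Proof.* By Cauchy–Schwarz, $\|H\|^2=\mathrm E[(\psi-\frac12)(\zeta^\top H\zeta-\mathrm{tr}H)]\le\|H\|/\sqrt2$. Hence $\|H\|\le1$, and (2) is trivial when $\|\Delta\|>1/2$.

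Otherwise diagonalize $\Delta$, with eigenvalues $d_i$, and let $p_t$ be the density of $N(0,I+t\Delta)$ for $0\le t\le1$. Put $b_i=d_i/(1+td_i)$ and $s_i=x_i/\sqrt{1+td_i}$. Then
$$\partial_t\ln p_t=\tfrac12\sum b_i(s_i^2-1),\qquad\partial_t^2\ln p_t=\tfrac12\sum b_i^2(1-2s_i^2).$$
The first derivative of $\int\psi p_t$ at $0$ is $\frac12\langle H,\Delta\rangle$. The second derivative is at most $\mathrm E(\partial_t\ln p_t)^2+\mathrm E|\partial_t^2\ln p_t|\le2\sum b_i^2\le8\|\Delta\|^2$, with expectations under $p_t$. This proves (2).

The function $F(u)=\mathrm E\,\psi(\zeta+u)$ has gradient $\mathrm E[\psi(\zeta+u)\zeta]$, and its Hessian at $0$ is $H$. Its third derivative along three unit vectors is the expectation of $\psi(\zeta+u)$ times a cubic Hermite polynomial. The second moment of that polynomial is the permanent of the Gram matrix of the vectors, which is at most $6$. Taylor's theorem gives (3). ∎

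## 2 Stretching a Cloud of Queries

This section gives the algorithm that finds a virtual target. It inflates the cloud uniformly, and pushes it back along the direction of each witness.

**Definition 4.** *The* cloud *of an invertible $n\times n$ matrix $T$ is the distribution of $Tz$. Its* loss *is $\ell(T)=\mathrm{Prob}_{A,z}\{f(A+Tz)\ne f(A)\}$.*

Thus $\ell(\gamma I)=\mu_\gamma$. Let $0<\tau\le1$ and $0<\eta\le\tau/(4(n+2))$. A *step* draws $A$ and $z$, sets $y=1$ if $f(A+Tz)\ne f(A)$ and $y=0$ otherwise, and replaces $T$ by
$$T'=T(I+\eta X)^{-1/2},\qquad X=y(zz^\top-I)-\tau I. \tag{4}$$
Note that $I+\eta X\succeq I/2$.

Updates of this kind are used in optimization, as in the Gaussian adaptation of Kjellström and Taxén [16] and in natural evolution strategies [13]. Hristache et al. [15] stretch a smoothing kernel along estimated irrelevant directions in smooth regression. We show that (4) succeeds for every link. Fix $f=g(Wx)$ and let $K=\ker W$.

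**Lemma 2.** *For every $\kappa\in K$, we have $\mathrm E|T'^{-1}\kappa|^2=(1-\eta\tau)|T^{-1}\kappa|^2$.*

*Proof.* Let the columns of $Q$ be an orthonormal basis of the range of $T^\top W^\top$. The value $f(A+Tz)$ depends on $z$ only through $\zeta=Q^\top z$. So $\mathrm E[y\mid z]=\psi(\zeta)$ for some $\psi:\mathbb R^r\to[0,1]$. For $v=T^{-1}\kappa$,
$$|T'^{-1}\kappa|^2=(1-\eta\tau)|v|^2+\eta y(\langle v,z\rangle^2-|v|^2).$$
Since $Q^\top v=0$, the variable $\langle v,z\rangle$ is independent of $\zeta$, and the last term has mean zero. ∎

The cloud therefore grows along $K$ at a rate linear in $\tau$. The next lemma shows that the price in loss is only quadratic in $\tau$.

**Lemma 3.** *We have $\ell(T')\le\ell(T)+\eta r\tau^2/2+Y_1+Y_2$, where $\mathrm EY_1=0$, $\mathrm EY_1^2\le32\eta^2r^2$, $Y_2\ge0$ and $\mathrm EY_2\le640\eta^2r^2$.*

*Proof.* Keep $Q$ and $\psi$ from the last proof, and take $H$ from Lemma 1. Define $\Delta$ by $I+\Delta=Q^\top(I+\eta X)^{-1}Q$. Then $\ell(T')$ is the mean of $\psi$ under $N(0,I+\Delta)$. By (2),
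$$\ell(T')\le\ell(T)+\tfrac12\langle H,\mathrm E\Delta\rangle+Y_1+Y_2,$$
where $Y_1=\frac12\langle H,\Delta-\mathrm E\Delta\rangle$ and $Y_2=5\|\Delta\|^2$.

With $a=1-\eta y-\eta\tau$, the Sherman–Morrison formula gives
$$\Delta=(a^{-1}-1)I-\frac{\eta y}{a(a+\eta y|z|^2)}\,\zeta\zeta^\top.$$
Hence $\|\Delta\|\le4\eta(\sqrt r+|\zeta|^2)$ and $\mathrm E\|\Delta\|^2\le128\eta^2r^2$. This gives the bounds on $Y_1$ and $Y_2$.

For the mean, write $(I+\eta X)^{-1}=I-\eta X+\eta^2X^2(I+\eta X)^{-1}$. Since $\mathrm E(zz^\top-I)^2=(n+1)I$,
$$0\preceq\mathrm E[X^2(I+\eta X)^{-1}]\preceq2\,\mathrm EX^2\preceq4(n+2)I\preceq(\tau/\eta)I.$$
Also $\mathrm E[Q^\top XQ]=H-\tau I$. Thus $\mathrm E\Delta=\eta(Z-H)$ for an $r\times r$ matrix with $0\preceq Z\preceq2\tau I$, and
$$\langle H,\mathrm E\Delta\rangle\le\eta\big(2\tau\sqrt r\,\|H\|-\|H\|^2\big)\le\eta r\tau^2.\qquad∎$$

The algorithm StrCloud repeats the step with the parameters
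$$\Lambda=\ln\frac{cn}{\gamma^2\varepsilon^2},\qquad\tau=\frac{\varepsilon}{cr\Lambda},\qquad\eta=\frac{\tau}{c(n+r^2\Lambda/\varepsilon^2)},\qquad N=\Big\lceil\frac{\Lambda}{\eta\tau}\Big\rceil.$$

**Procedure** StrCloud
&emsp;Input: $n$, $r$, $\gamma$ and $\varepsilon$.
&emsp;Output: A subspace $V$ of dimension $r$ and a base point $B$.
&emsp;Set $T:=\gamma I$.
&emsp;Do $N$ times
&emsp;&emsp;Draw $(A,f(A))$ and $z$, ask for $f(A+Tz)$, and update $T$ by (4).
&emsp;EndDo
&emsp;Let $V$ be spanned by eigenvectors for the $r$ smallest eigenvalues of $TT^\top$.
&emsp;Draw $\lceil c/\varepsilon\rceil$ points $B$ from the cloud of $T$.
&emsp;Estimate the error of each $f_{V,B}$ within $\varepsilon/4$.
&emsp;Output $V$ and the point $B$ with the least estimate.
**EndProc**

**Theorem 1.** *For every $f\in\mathrm{Lin}(r,n)$ and every $\mathcal D$, with probability at least $2/3$ StrCloud outputs a virtual target of error at most $\mu_\gamma+\varepsilon$. It uses*
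$$O\big(nr^2\Lambda^3/\varepsilon^2+(r\Lambda/\varepsilon)^4\big)$$
*random examples and membership queries, $O(n^2)$ time per query, and one eigendecomposition.*

*Proof.* Sum Lemma 3 over the $N\le2\Lambda/(\eta\tau)$ steps. The deterministic terms add up to at most $r\tau\Lambda=\varepsilon/c$. The terms $Y_1$ are martingale differences, and $N\eta^2r^2\le2\varepsilon^2/c$. By the inequalities of Chebyshev and Markov, the final $T$ has $\ell(T)\le\mu_\gamma+\varepsilon/8$ with probability at least $0.9$.

Lemma 2 gives $\mathrm E\|T^{-1}P_K\|^2\le n\gamma^{-2}e^{-\Lambda}=\varepsilon^2/c$. Among subspaces $U$ of dimension $n-r$, the quantity $\|T^{-1}P_U\|^2=\mathrm{tr}(P_U(TT^\top)^{-1})$ is least at $U=V^\perp$. So $\|T^{-1}P_{V^\perp}\|\le\varepsilon/4$ with probability at least $0.9$.

Suppose that both events hold. We have
$$A+Tz=P_VA+T(z+T^{-1}P_{V^\perp}A).$$
By (1) and $\mathrm E|A|\le1$, the error of $f_{V,Tz}$, averaged over $z$, is at most $\ell(T)+\varepsilon/8\le\mu_\gamma+\varepsilon/4$. By Markov's inequality, each point $B$ gives error at most $\mu_\gamma+\varepsilon/2$ with probability at least $\varepsilon/5$. So some drawn point does, with probability at least $0.95$.

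With $O(\varepsilon^{-3}\log(1/\varepsilon))$ further examples and queries, all estimates are accurate with probability at least $0.95$. The output then has error at most $\mu_\gamma+\varepsilon$.

The query bound follows from the value of $N$. An update takes $O(n^2)$ time because $(I+\eta X)^{-1/2}$ is a linear combination of $I$ and $zz^\top$. ∎

Repetition and validation raise the confidence as usual. The output is an $r$-dimensional concept whose examples and membership queries can be simulated exactly. Any learner for dimension $r$ can therefore be run after StrCloud.

The proof also covers noisy answers. Suppose that each query at $x$ returns an independent value in $[0,1]$ with mean $F(x)=g(Wx)$. Take answers $y_1,y_3$ at $A$ and $y_2,y_4$ at $A+Tz$, and use $y=(1+(y_1-y_2)(y_3-y_4))/2$. Lemmas 2 and 3 need only that $0\le y\le1$ and that $\mathrm E[y\mid z]$ is a function of $WTz$. So Theorem 1 holds with the error and the margin error measured in mean square. If $F$ is $L$-Lipschitz, the latter is at most $rL^2\gamma^2$, and the cost is polylogarithmic in $L$.

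## 3 Measuring Information in Answers

This section proves that StrCloud is optimal. Describing $r$ directions takes about $nr\log(1/\gamma)$ bits, so counting cannot give the bound. We construct concepts whose signal is spread evenly over all scales.

Let $r\ge4$, $n\ge7r$, $\varepsilon\le1/8$ and $\gamma\le(\varepsilon/n)^{176}$. Put
$$k=r-1,\quad d=n-r,\quad\rho=\gamma^{1/44},\quad\lambda=\ln(1/\rho),\quad\sigma=\rho^{41},\quad M=\lceil\rho^{-3}\rceil.$$
Then $\rho\le\varepsilon/(10^4n^2)$. In this section we magnify space by $1/\rho$. The normalization becomes $\mathrm E|A|^2\le\rho^{-2}$, and $\mu_\gamma$ refers to the perturbation $\rho^{43}z$.

Choose $0<\beta\le\pi/4$ with $\sin2\beta=8\varepsilon$. For $\xi\in\mathbb R^k$, let $\theta(\xi)$ equal $\pi/4+\beta$ if $|\xi|\le\sigma\rho$, equal $\pi/4-\beta$ if $|\xi|\ge\sigma$, and interpolate linearly in $\ln|\xi|$ between these radii. Then $\sin^2\theta$ falls from $1/2+4\varepsilon$ to $1/2-4\varepsilon$, and
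$$|\nabla\theta(\xi)|\le\frac{2\beta}{\lambda|\xi|}\le\frac{13\varepsilon}{\lambda|\xi|}. \tag{5}$$

**Definition 5.** *The* hard pair *$(f,\mathcal D)$ with mesh $h>0$ is drawn as follows. Choose a $k\times d$ matrix $S$ and vectors $o_1,\dots,o_M\in\mathbb R^k$ with independent standard Gaussian entries. An instance $(a,u,v)\in(0,1]\times\mathbb R^k\times\mathbb R^d$ has* address *$j=\lceil Ma\rceil$ and* offset *$\xi=u-Sv-o_j$. Its* cell *consists of $j$ and the cube containing $\xi$ in the grid of side $h$. Each cell receives an independent uniform number $\omega\in(0,1)$.*

- *Set $f=1$ if $\xi=0$, and $f=0$ if $\xi=2\sigma e_1$. For other offsets, $f=1$ exactly when $\omega<\sin^2\theta(\xi)$. Set $f=0$ when $a\notin(0,1]$.*
- *Under $\mathcal D$, the address $j$ is uniform, $a=(j-1/2)/M$, the vector $v$ is standard Gaussian, and $\xi$ is uniform on $\{0,2\sigma e_1\}$. These choices are independent.*

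Since $f$ depends only on $a$ and $u-Sv$, it lies in $\mathrm{Lin}(r,n)$.

**Lemma 4.** *For all small enough $h$, with probability at least $0.97$ the hard pair satisfies $\mathrm E|A|^2\le\rho^{-2}$ and $\mu_\gamma\le1/2-4\varepsilon+\rho$.*

*Proof.* Both $\mathrm E_A|A|^2$ and $k+\|S\|^2$ have mean at most $n^2$. So both are at most $100n^2\le\rho^{-2}$ with probability at least $0.98$. Fix such $S$ and $o_j$.

The perturbation changes the address, or moves the offset by more than $\sigma\rho$, with probability at most $(2M\rho^{43})^2+100n^2\rho^2\le\rho/2$. Otherwise the label changes with probability $1/2-4\varepsilon$ over the numbers $\omega$. So the mean of $\mu_\gamma$ is at most $1/2-4\varepsilon+\rho/2$.

The cells contribute independently to $\mu_\gamma$, each at most its probability under the perturbed distribution. That probability is at most $(h\rho^{-43})^k$, which therefore bounds the variance of $\mu_\gamma$. Chebyshev's inequality finishes the proof. ∎

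We first study an *ideal experiment*. The learner receives a table of pairs $(u_j,v_j)$ for $j\le M$, where the $v_j$ are independent standard Gaussian vectors and $u_j=Sv_j+o_j$. A query with address $j$ has offset
$$\xi=u-u_j-Sw,\qquad w=v-v_j.$$
It is answered by a fresh coin that shows $1$ with probability $\sin^2\theta(\xi)$.

**Definition 6.** *Let $\chi(S)^2$, with $\chi\ge0$, be the conditional density of $S$ given the table, the learner's coins and the answers so far. The* information matrix *is the $d\times d$ matrix*
$$J=J[\chi]=\int(\nabla\chi)^\top\nabla\chi\,dS,$$
*where $\nabla\chi$ is the $k\times d$ matrix of partial derivatives.*

Up to a constant factor, $J$ is a partial trace of the Fisher information of the posterior. Such quantities underlie the van Trees method in statistics [12]. Here the information in an answer depends on the unknown offset, and we control it by the following classical inequality (see [11]).

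**Lemma 5 (Hardy's Inequality).** *If $k\ge3$ and $\varphi$ lies in the Sobolev space $H^1(\mathbb R^k)$, then*
$$\int\frac{\varphi(\xi)^2}{|\xi|^2}\,d\xi\le\frac4{(k-2)^2}\int|\nabla\varphi(\xi)|^2\,d\xi.$$

The function $\chi$ is always a Gaussian function times a bounded Lipschitz function. So it lies in $H^1$, as do its restrictions to affine subspaces.

**Lemma 6.** *After at most $q$ queries in the ideal experiment,*
$$\mathrm E\ln\det(I+J)\le4d\lambda+q\Big(\frac{26\varepsilon}{(k-2)\lambda}\Big)^2.$$

*Proof.* Given the table, the rows of $S$ are independent Gaussians with inverse covariance $I+\sum v_jv_j^\top$. So initially $J=\frac k4(I+\sum v_jv_j^\top)$. By concavity,
$$\mathrm E\ln\det(I+J)\le d\ln(1+k(M+1)/4)\le4d\lambda.$$

Now fix a history and the next query. If $w=0$, the posterior does not change. Otherwise the new function is $\chi\sin\theta$ or $\chi\cos\theta$, divided by the square root of the probability of the answer. Since $J[\cdot]$ is quadratic, the new matrix $J'$ satisfies
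$$\mathrm EJ'=J[\chi\sin\theta]+J[\chi\cos\theta]=J+ww^\top\int\chi^2|\nabla\theta(\xi)|^2\,dS. \tag{6}$$
The cross terms cancel, as in the IMS localization formula [4].

Put $s=w^\top(I+J)^{-1}w$ and $b=(I+J)^{-1}w/s$. Then $\langle b,w\rangle=1$ and $b^\top Jb\le1/s$. Partition the matrices into the parallel fibres $\{S_0+xb^\top:x\in\mathbb R^k\}$ with $S_0w=0$. On a fibre, $\xi=u-u_j-x$, and the gradient of $\chi$ in $x$ is $(\nabla\chi)b$. Applying Lemma 5 on each fibre and integrating gives
$$\int\frac{\chi^2}{|\xi|^2}\,dS\le\frac{4\,b^\top Jb}{(k-2)^2}\le\frac4{(k-2)^2s}.$$
By concavity, (6), the matrix determinant lemma and (5),
$$\mathrm E\ln\det(I+J')-\ln\det(I+J)\le\ln\Big(1+s\int\chi^2|\nabla\theta|^2\,dS\Big)\le\Big(\frac{26\varepsilon}{(k-2)\lambda}\Big)^2.\qquad∎$$

**Lemma 7.** *Fix a history with $\ln\det(I+J)\le20d\lambda$ and a subspace $V$ of dimension at most $n/2$. Then $V$ is a $(1/2+\varepsilon)$-dominator with conditional probability at most $0.01$.*

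*Proof.* At most $d/4$ eigenvalues of $J$ exceed $\rho^{-80}$. In the span of the other eigenvectors, the vectors $v$ with $(0,0,v)\perp V$ form a subspace of dimension at least $3d/4-n/2\ge k$. Let $Q$ have $k$ orthonormal columns in this subspace. Then $\mathrm{tr}(Q^\top JQ)\le k\rho^{-80}$.

Choose a unit vector $b$ in the range of $Q$ that is orthogonal to rows $2,\dots,k$ of $S$, as a measurable function of those rows. Then $Sb=se_1$ for a real number $s$.

Every $\varphi\in H^1(\mathbb R)$ satisfies $\sup\varphi^2\le\int|\varphi\varphi'|$. Apply this on each line along which the first row of $S$ moves in direction $b$ and the other rows stay fixed. Integrating over these lines and using Cauchy–Schwarz,
$$\mathrm{Prob}\{|s|\le\sigma/\varepsilon\}\le\frac{2\sigma}\varepsilon\int\chi\,\|(\nabla\chi)Q\|\,dS\le\frac{2\sigma}\varepsilon\sqrt k\,\rho^{-40}\le0.01.$$

If $|s|>\sigma/\varepsilon$, then $w=2\sigma b/s$ satisfies $Sw=2\sigma e_1$, $|w|<2\varepsilon$ and $(0,0,w)\perp V$. The negative instance $(a,Sv+o_j+2\sigma e_1,v)$ then has the same projection on $V$ as the positive instance $(a,S(v+w)+o_j,v+w)$. By (1), the projections of positive and negative examples are within total variation distance $\varepsilon$. No function of the projection has accuracy above $1/2+\varepsilon/2$. ∎

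**Theorem 2.** *Let $r\ge4$, $n\ge7r$, $\varepsilon\le1/8$ and $\gamma\le(\varepsilon/n)^{176}$. Suppose that an algorithm uses at most $\gamma^{-1/44}$ random examples and $q$ membership queries. Suppose also that, for all $f\in\mathrm{Lin}(r,n)$ and $\mathcal D$ with $\mu_\gamma\le1/2-4\varepsilon+\gamma^{1/44}$, it outputs with probability at least $2/3$ a $(1/2+\varepsilon)$-dominator of dimension at most $n/2$. Then*
$$q=\Omega\big(nr^2\log^3(1/\gamma)/\varepsilon^2\big).$$

*Proof.* By Lemma 4, the algorithm succeeds on the hard pair with probability at least $0.64$ for all small $h$. Whether a given subspace is a dominator depends only on $S$ and the $o_j$.

We transfer the algorithm to the ideal experiment. An example is simulated by choosing $j$ and $\xi$ as under $\mathcal D$ and returning $((j-1/2)/M,\,u_j+\xi,\,v_j)$ with its label. This is exact until an address repeats, which has probability at most $\rho^{-2}/M\le\rho$.

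We may assume that the algorithm skips queries whose answers it knows. These are the queries with $a\notin(0,1]$, the repeated triples $(j,u,v)$, and those with $v=v_j$ and $u-u_j\in\{0,2\sigma e_1\}$.

In the ideal experiment $S$ always has a conditional density. So almost surely no query has offset $0$ or $2\sigma e_1$, and queries with the same address have distinct offsets. This experiment does not depend on $h$, so the probability that two queries share a cell tends to $0$ with $h$. Until they do, the real answers can be coupled with the fresh coins. Taking $h$ small, we conclude that the algorithm succeeds in the ideal experiment with probability at least $0.6$.

Suppose that $q\le d(k-2)^2\lambda^3/(26\varepsilon)^2$. Lemma 6 gives $\mathrm E\ln\det(I+J)\le5d\lambda$. By Markov's inequality and Lemma 7, the success probability is at most $0.26$, a contradiction. Finally, $d\ge6n/7$, $k-2\ge r/4$ and $\lambda=\ln(1/\gamma)/44$. ∎

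StrCloud solves the task of Theorem 2. When $n\ge r^2\varepsilon^{-2}\log(1/\gamma)$ and $\gamma\le(\varepsilon/n)^c$, its first term dominates, $\Lambda=O(\log(1/\gamma))$, and it draws fewer than $\gamma^{-1/44}$ examples. The two bounds then agree up to a constant factor.

For $\varepsilon=1/8$ the hard pairs have margin error at most $\gamma^{1/44}$. So the factor $nr^2\log^3(1/\gamma)$ is needed even when labels are almost perfectly stable. The hard links are very irregular away from the examples, and special classes of links may be cheaper.

## 4 Tracking Coordinates of Examples

Writing down a dominator requires a cost that grows with $n$. This section shows that testing whether $r$ directions suffice does not.

Distribution-free testing of ordinary juntas is due to Chen et al. [2]. De, Mossel and Neeman [5] tested linear juntas under the Gaussian distribution and doubted that a distribution-free test exists; they returned to the question in [6]. Some promise is necessary. Chen and Patel [3] showed that, without one, testing even a halfspace in $\mathbb R^n$ takes $\Omega(n/\log n)$ examples for any finite number of queries. We show that a bound on the margin error suffices.

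Our plan is to compute $r$ coordinates of any given point, and then to test that they depend linearly on the point. In this section $\varepsilon$ is below a small absolute constant. Put
$$t_0=\frac{\gamma\varepsilon}{10r},\qquad R_0=\Big(\frac r\varepsilon\Big)^3,\qquad R=\Big(\frac r{\gamma\varepsilon}\Big)^8,\qquad\tau=\frac\varepsilon{2r\ln(R/t_0)}.$$
Then $R_0/(\tau R)\le\varepsilon^2/8$.

Let $\Psi(w)=\mathrm{Prob}_{A,z}\{f(A+\gamma z+w)\ne f(A)\}$. One example and one query give a coin with mean $\Psi(w)$. Draw an $n\times r$ standard Gaussian matrix $G$. For an invertible $r\times r$ matrix $T$, let $\psi_T(\zeta)=\Psi(GT\zeta)$, let $H$ be its matrix from Lemma 1, and define
$$\Gamma(T)=H/2+T^\top T/R^2-\tau I.$$

Suppose that $f=g(Wx)$. Then $WG$ is a square Gaussian matrix. With probability at least $0.98$,
$$\|WG\|\le10r\quad\text{and}\quad\|(WG)^{-1}\|\le100r^{3/2}. \tag{7}$$
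The first bound is Markov's inequality. The second holds because each row of the inverse has length distributed as $1/|N(0,1)|$. We put $\pi(x)=(WG)^{-1}Wx$, so that $x-G\pi(x)$ is irrelevant.

All estimates below are sample means of vectors with second moment $O(r^2)$. By Chebyshev's inequality, each costs $\mathrm{poly}(r,1/\varepsilon,\log(1/\gamma))$ examples and queries at the required accuracy and confidence.

**Lemma 8.** *With $\mathrm{poly}(r,1/\varepsilon,\log(1/\gamma))$ examples and queries one can compute an invertible $T$ with the following property. If $f\in\mathrm{Lin}(r,n)$ and (7) holds, then with probability at least $0.99$,*
$$\mathrm E\,\psi_T(\zeta)\le\mu_\gamma+3\varepsilon,\qquad\|\Gamma(T)\|\le\tau/4,$$
*and all singular values of $T$ lie in $[Re^{-1/\tau},R]$.*

*Proof.* Let $s_i$ be the eigenvalues of $T^\top T/R^2$, and define
$$\Phi(T)=\mathrm E\,\psi_T(\zeta)+\sum_i(s_i-\tau\ln s_i).$$
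Every summand is nonnegative. By (1), $\Psi(w)\le\mu_\gamma+|Ww|/(2\gamma)$. Hence $\Phi(t_0I)\le\mu_\gamma+3\varepsilon\le2$. For symmetric $\Delta$ with $\|\Delta\|\le1/2$, inequality (2) and $-\ln(1+x)\le-x+x^2$ give
$$\Phi(T(I+\Delta)^{1/2})\le\Phi(T)+\langle\Gamma(T),\Delta\rangle+6\|\Delta\|^2.$$

Start at $T=t_0I$ and repeat the following at most $\lceil2500/\tau^2\rceil$ times. Compute a symmetric estimate $\hat\Gamma$ within $\tau/20$ of $\Gamma(T)$. Stop if $\|\hat\Gamma\|\le\tau/5$. Otherwise replace $T$ by $T(I+\Delta)^{1/2}$, where $\Delta=-\tau\hat\Gamma/(100\|\hat\Gamma\|)$.

If all estimates are accurate, each replacement lowers $\Phi$ by at least $9\tau^2/10^4$. So the loop stops in time, with $\|\Gamma(T)\|\le\tau/4$ and $\Phi(T)\le\mu_\gamma+3\varepsilon$. The latter gives $s_i\ge e^{-2/\tau}$. The identity $T^\top T/R^2=\Gamma+\tau I-H/2$ gives $s_i\le1$. ∎

The condition $\Gamma\approx0$ says that every small shift of the cloud is detectable, except along directions in which the cloud is already very long. This lets us locate a point one bit at a time.

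**Procedure** TrkCoord
&emsp;Input: $G$, $T$ and a point $x\in\mathbb R^n$.
&emsp;Output: A vector $p\in\mathbb R^r$.
&emsp;Set $p:=0$ and $b:=e^{1/\tau}$.
&emsp;Do until $b\le\varepsilon^2$
&emsp;&emsp;Set $t:=\tau/(12b)$.
&emsp;&emsp;Let $m$ estimate $\mathrm E[(\Psi(GT\zeta+t(x-GTp))-\Psi(GT\zeta))\,\zeta]$ within $(\tau/12)^2$.
&emsp;&emsp;Set $p:=p+\tau^{-1}\big(m/(2t)-T^\top Tp/R^2\big)$ and $b:=b/2$.
&emsp;EndDo
&emsp;Output $p$.
**EndProc**

The loop has $O(1/\tau)$ rounds. We take enough samples that all its estimates are accurate with probability at least $1-\varepsilon^3$.

**Lemma 9.** *Let $f\in\mathrm{Lin}(r,n)$, let $T$ satisfy the conclusions of Lemma 8, and let $|\pi(x)|\le R_0$. If all estimates are accurate, then TrkCoord outputs $p$ with $|p-T^{-1}\pi(x)|\le\varepsilon^2$.*

*Proof.* Let $p^*=T^{-1}\pi(x)$. We show that $|p^*-p|\le b$ throughout. This holds initially because $R_0\le R$.

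Put $u=t(p^*-p)$, so that $|u|\le\tau/12$. Since $x-GTp^*$ is irrelevant, the estimated vector is $\mathrm E[(\psi_T(\zeta+u)-\psi_T(\zeta))\zeta]$. By (3), $m=Hu+\nu$ with $|\nu|\le3(\tau/12)^2$. The updated vector $p'$ satisfies
$$p^*-p'=-\frac{\Gamma(T)(p^*-p)}\tau+\frac{T^\top\pi(x)}{\tau R^2}-\frac\nu{2t\tau}.$$
The three terms have lengths at most $b/4$, $\varepsilon^2/8$ and $b/8$. Since $b>\varepsilon^2$, their sum is at most $b/2$. ∎

For an arbitrary target the computed coordinates need not be linear. We test them in the manner of Blum, Luby and Rubinfeld [1], whose test Fleming and Yoshida [9] extended to $\mathbb R^n$. We need a version that tolerates small errors and loses nothing with the dimension.

For independent centered Gaussians $X,Y$ with the same spherical covariance, put $X_\pm=(X\pm Y)/\sqrt2$ and
$$D\phi=\phi(X)-\big(\phi(X_+)+\phi(X_-)\big)/\sqrt2.$$

**Lemma 10.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\phi:\mathbb R^n\to\mathbb R^r$, $\alpha>0$ and $0<\delta\le\delta_0$. If $\mathrm{Prob}\{|D\phi|>\alpha\}\le\delta$, then some linear map $L$ satisfies*
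$$\mathrm{Prob}\{|\phi(X)-LX|>\alpha/\sqrt\delta\}\le3\delta.$$

*Proof.* Let $U\varphi(x)=\mathrm E\,\varphi((x+Y)/\sqrt2)$. This operator multiplies the Hermite component of degree $j$ by $2^{-j/2}$. It is hypercontractive: $\mathrm E(U1_E)^2\le\mathrm{Prob}(E)^{4/3}$ for every set $E$ (see [18, Chapter 11]).

For bounded $\varphi$ we have $\mathrm E[D\varphi\mid X]=\varphi-\sqrt2\,U\varphi$. Also $|1-2^{(1-j)/2}|\ge1/4$ for $j\ne1$. So the linear component $L_\varphi$ of $\varphi$ satisfies
$$\mathrm E|\varphi(X)-L_\varphi X|^2\le16\,\mathrm E|D\varphi|^2. \tag{8}$$

Call $b$ *good* if $\mathrm{Prob}\{|\phi(X)-LX|>b\}\le3\delta$ for some linear $L$. All large $b$ are good. It suffices to show that $b/2$ is good whenever $b\ge\alpha/\sqrt\delta$ is good.

Let $\varphi$ equal $\phi-L$ where $|\phi-L|\le b$, and $0$ elsewhere. Then $|D\varphi|\le\alpha$ except with probability $10\delta$, and always $|D\varphi|\le(1+\sqrt2)b$. Hence $\mathrm E|D\varphi|^2\le60\delta b^2$. Put $L'=L+L_\varphi$. By (8) and Markov's inequality, the set $E=\{|\phi-L'|>b/4\}$ has probability at most $16000\delta$.

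By hypercontractivity, $U1_E(X)\ge1/4$ has probability at most $16(16000\delta)^{4/3}\le\delta$. The event $\mathrm{Prob}_Y\{|D\phi|>\alpha\}\ge1/2$ has probability at most $2\delta$. For any $X$ outside these two events, some $Y$ has $X_\pm\notin E$ and $|D\phi|\le\alpha$. Then
$$|\phi(X)-L'X|\le\sqrt2\,b/4+\alpha\le b/2.\qquad∎$$

The test also handles subclasses, by the method of testing through implicit learning [8]. Let $\mathcal C$ be a class of functions on $\mathbb R^r$ that is closed under affine substitutions, has VC dimension $v\ge1$, and meets the usual measurability conditions. Let $\mathcal C_n$ consist of the functions $g(Lx)$ with $g\in\mathcal C$ and $L$ linear.

**Procedure** TstDir
&emsp;Input: $r$, $\gamma$, $\varepsilon$, a threshold $\mu$, and a class $\mathcal F$, either $\mathrm{Lin}(r,n)$ or $\mathcal C_n$.
&emsp;Output: Accept or reject.
&emsp;Draw $G$ and compute $T$ by Lemma 8.
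&emsp;Draw the examples and coins of TrkCoord once, so that it computes a fixed map $\phi$.
&emsp;Do $\lceil5/\varepsilon\rceil$ times
&emsp;&emsp;Draw $X,Y\sim N(0,\varepsilon^{-2}I)$, and reject if $|D\phi|>4\varepsilon^2$.
&emsp;EndDo
&emsp;For fresh $A$, $X$ and $\zeta$, write $A^*=\frac12(\phi(A+X)+\phi(A-X))+\zeta$.
&emsp;If $\mathcal F=\mathrm{Lin}(r,n)$, let $e^*=\mathrm{Prob}\{f(\gamma z+GTA^*)\ne f(A)\}$.
&emsp;If $\mathcal F=\mathcal C_n$, let $e^*=\inf_{g\in\mathcal C}\mathrm{Prob}\{g(A^*)\ne f(A)\}$.
&emsp;Estimate $e^*$ within $\varepsilon$ with confidence $0.9$.
&emsp;Accept if the estimate is at most $\mu+6\varepsilon$, and reject otherwise.
**EndProc**

**Theorem 3.** *For every $f:\mathbb R^n\to\{0,1\}$ and every $\mathcal D$, each of the following holds with probability at least $2/3$.*

- *If $f\in\mathcal F$ and $\mu_\gamma\le\mu$, then TstDir accepts.*
- *If every function in $\mathcal F$ has error greater than $\mu+15\varepsilon$, then TstDir rejects.*

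*It uses $\mathrm{poly}(r,1/\varepsilon,\log(1/\gamma))$ examples and membership queries for $\mathrm{Lin}(r,n)$, and $O(v)$ times as many for $\mathcal C_n$.*

*Proof.* The last estimate needs $O(1/\varepsilon^2)$ pairs $(A^*,f(A))$ in the first case, and $O(v/\varepsilon^2)$ pairs in the second by uniform convergence. This gives the cost.

Suppose that $f\in\mathcal F$ and $\mu_\gamma\le\mu$. Condition on (7) and the conclusions of Lemma 8, which hold with probability at least $0.97$. Every argument $x$ of $\phi$ is independent of the coins of TrkCoord and has $\mathrm E|Wx|^2\le2r/\varepsilon^2$. By (7), $|\pi(x)|>R_0$ has probability at most $2\cdot10^4\varepsilon^4\le\varepsilon^3$. By Lemma 9,
$$\mathrm{Prob}\{|\phi(x)-T^{-1}\pi(x)|>\varepsilon^2\}\le2\varepsilon^3.$$
So the loop rejects with probability $O(\varepsilon^2)$.

By Markov's inequality, with probability $1-O(\varepsilon^2)$ the map $\phi$ is such that $|A^*-\zeta-T^{-1}\pi(A)|\le\varepsilon^2$ except with probability $\varepsilon$. By (1), the pair $(A^*,A)$ is then within total variation distance $2\varepsilon$ of $(T^{-1}\pi(A)+\zeta,A)$. Moreover,
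$$f\big(\gamma z+GT(T^{-1}\pi(A)+\zeta)\big)=f(A+\gamma z+GT\zeta).$$
Hence $e^*\le\mathrm E\,\psi_T(\zeta)+2\varepsilon\le\mu+5\varepsilon$. For $\mathcal C_n$ we use here that $p\mapsto f(\gamma z+GTp)$ lies in $\mathcal C$ for each $z$. So TstDir accepts with probability at least $2/3$.

For the second claim, fix any $G$, $T$ and $\phi$. If $\mathrm{Prob}\{|D\phi|>4\varepsilon^2\}>\varepsilon$ or $e^*>\mu+7\varepsilon$, then TstDir rejects with probability at least $0.9$. Suppose that neither holds.

Lemma 10 gives a linear $L$ with $|\phi(X)-LX|\le4\varepsilon^{3/2}\le\varepsilon$ except with probability $3\varepsilon$. By (1), each of $A\pm X$ is within total variation distance $\varepsilon/2$ of $X$. So $|A^*-\zeta-LA|\le\varepsilon$ except with probability $7\varepsilon$. By (1) again, $(A^*,A)$ is within total variation distance $7.5\varepsilon$ of $(LA+\zeta,A)$.

Therefore, for some fixed $z$, $\zeta$ and $g$, the function $x\mapsto f(\gamma z+GT(Lx+\zeta))$ in the first case, or $x\mapsto g(Lx+\zeta)$ in the second, has error at most $\mu+15\varepsilon$. This function lies in $\mathcal F$, contrary to the assumption. ∎

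For example, intersections of $r$ halfspaces form a class $\mathcal C_n$ with $v=O(r^2\log(r+1))$. Under any distribution, with the margin promise above, they can be tested with $\mathrm{poly}(r,1/\varepsilon,\log(1/\gamma))$ examples and queries in every dimension.
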